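# An elementary proof of asymptotic normality for the Bernstein estimator of the cross ratio function

Claude

*Autonomous unpublished manuscript*

**Abstract**

Abrams, Janssen, Swanepoel and Veraverbeke (2020) estimate the cross ratio function by a quotient of two kernel-smoothed Bernstein hazard estimators. Their proof of its asymptotic normality draws on four earlier papers. We give a direct proof, for uncensored i.i.d. data and a fixed interior point, under their smoothness conditions and slightly weaker conditions on the smoothing parameters. It consists of conditioning on one coordinate, bracketing the ranks of the other, and computing two moments. The symmetrized estimator is covered too. The rate and the variance are as published. The published mean omits the bias of the denominator: it is correct under undersmoothing but false in general. We prove the theorem with the correct mean.

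**Keywords** Asymptotic distribution · Bernstein estimation · Conditioning · Copula · Cross ratio function

## 1 Introduction

Clayton (1978) measured the local dependence between two lifetimes $T_1$ and $T_2$ by the cross ratio function

$$
\theta(t_1,t_2)=\frac{\lambda(t_1\mid T_2=t_2)}{\lambda(t_1\mid T_2>t_2)},\tag{1}
$$

a quotient of two conditional hazard rates of $T_1$. Abrams et al. (2020), henceforth AJSV, estimate both rates from the empirical Bernstein copula of Sancetta and Satchell (2004). Their main result, Theorem 3, states that the quotient of the two estimators is asymptotically normal. Its proof builds on Janssen et al. (2012, 2014, 2016, 2017), and the last of these papers supplies the central limit theorem itself.

Later work treats a different risk ratio (Abrams et al. 2022), a different estimator of (1) (Abrams et al. 2024), and censored data (Sercik et al. 2026). Schärer and Trutschnig (2026) prove strong consistency of Bernstein estimators of conditional distributions under mild conditions. We know of no second proof of the theorem of AJSV.

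The proof given here uses none of this theory. The estimator of $P(T_1>s\mid T_2=t_2)$ is a sum with nonnegative weights that depend only on the second coordinates. Each term is monotone in the empirical quantities formed from the first coordinates. Shifting these quantities up and down therefore traps the estimator between two sums of conditionally independent variables. A mean and a variance show that the two bounds are close enough.

Several ingredients are borrowed. Conditioning on the covariates is the classical approach to induced order statistics and weighted empirical distributions (Bhattacharya 1974; Stone 1977). Rank-based weights were studied by Yang (1981) and Stute (1984). We view the Bernstein copula as a binomial mixture, as Segers et al. (2017) do, and Lemma 1(ii) is a variant of their bias argument. The weighted-sum formula appears as a computational device in Sect. 6 of AJSV, and the logarithmic linearization in Lemma 3 follows their Appendix. Local limit theorems are a standard tool for Bernstein estimators; see Ouimet (2021).

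One correction is necessary. AJSV allow bandwidths for which the smoothing bias appears in the limit law, but they retain only the bias of the numerator. Remark 1 gives a counterexample to the resulting formula. Our Theorem 3 covers all cases allowed by theirs and includes the missing term.

Section 2 recalls the estimator. Section 3 gives an expansion of its numerator, which is discussed in Sect. 4. Section 5 treats the denominator, the cross ratio estimator and its symmetrized version. The theorems are numbered as in AJSV, and all proofs are in the Appendix.

## 2 The estimator

Let $T_1,T_2\ge0$ have distribution functions $F_j$, densities $f_j$ and survival functions $S_j=1-F_j$. Let $C$ be their survival copula, so that $P(T_1>s,T_2>t)=C[S_1(s),S_2(t)]$, and let $C^{(1)},C^{(2)}$ be its first partial derivatives. Fix $(t_1,t_2)$, put $u_0=S_1(t_1)$ and $v_0=S_2(t_2)$, and define

$$
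A(s)=C^{(2)}[S_1(s),v_0],\qquad D(s)=C[S_1(s),v_0].
$$

Given $T_2=t_2$, the variable $T_1$ has distribution function $F_{t_2}=1-A$ and density $f_{t_2}=-A'$. The numerator and denominator of (1) are the values at $t_1$ of

$$
\lambda_==-A'/A,\qquad \lambda_>=-D'/D .
$$

Let $(T_{1i},T_{2i})$, $i=1,\dots,n$, be a random sample, and let $S_{jn}(t)=n^{-1}\sum_i I(T_{ji}>t)$. Put $\widehat U_i=S_{1n}(T_{1i}-)$ and $\widehat V_i=S_{2n}(T_{2i}-)$. Almost surely, each of these two sequences is a permutation of $1/n,\dots,n/n$. The empirical survival copula and its Bernstein smoother of order $m$ are

$$
C_n(x,y)=\frac1n\sum_{i=1}^n I(\widehat U_i\le x,\widehat V_i\le y),\qquad
C_{m,n}(u,v)=\sum_{j,\ell=0}^m C_n\Big(\frac jm,\frac\ell m\Big)P_{m,j}(u)P_{m,\ell}(v),\tag{2}
$$

where $P_{m,j}(u)=\binom mj u^j(1-u)^{m-j}$. With $\widehat v=S_{2n}(t_2)$, the functions $A$ and $D$ are estimated by

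$$
\widehat A(s)=C^{(2)}_{m,n}[S_{1n}(s),\widehat v],\qquad \widehat D(s)=C_{m,n}[S_{1n}(s),\widehat v].
$$

For a kernel $K_0$ and a bandwidth $b=b_n$, write $k(s)=b^{-1}K_0\{(t_1-s)/b\}$. The estimators of AJSV are

$$
\widehat\lambda_==\int k(s)\frac{-d\widehat A(s)}{\widehat A(s-)},\qquad
\widehat\lambda_>=\int k(s)\frac{-d\widehat D(s)}{\widehat D(s-)},\qquad
\widehat\theta_m(t_1,t_2)=\frac{\widehat\lambda_=}{\widehat\lambda_>}.\tag{3}
$$

## 3 Asymptotic normality of the conditional hazard rate estimator

We use the following conditions.

- **(a)** The partial derivatives of $C$ up to order four exist on $(0,1)^2$.
- **(b)** For some open neighborhood $\mathcal N$ of $t_1$, the density $f_1$ has two continuous derivatives on $\mathcal N$, and $\partial^4C/\partial u^3\partial v$ is continuous on $S_1(\mathcal N)\times(0,1)$.
- **(c)** The kernel $K_0$ is a continuous probability density on $\mathbb R$. It has mean zero and bounded variation, and vanishes outside $(-L,L)$.
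- **(d)** As $n\to\infty$, we have $m\to\infty$, $b\to0$ and
$$
n^{1/2}m^{-5/4}b^{-1/2}\to0,\quad n^{-1/2}m^{3/4}b^{-1/2}\to0,\quad m^{1/2}b\to\infty,\quad nm^{-1/2}b^5\to C_1\in[0,\infty).
$$
- **(e)** We have $u_0,v_0\in(0,1)$, $A(t_1)>0$, $D(t_1)>0$ and $\lambda_>(t_1)>0$.

Put

$$
r=(nm^{-1/2}b)^{1/2},\qquad \mu_2=\int t^2K_0(t)\,dt,\qquad
\kappa=\frac{\int K_0^2(t)\,dt}{2\sqrt{\pi F_2(t_2)[1-F_2(t_2)]}} .
$$

Let $q$ be the normal density with mean $v_0$ and variance $v_0(1-v_0)/(m-1)$, set equal to zero outside $[v_0-b,v_0+b]$. Define

$$
\xi_i=k(T_{1i})\,q[S_2(T_{2i})],\qquad \Xi_n=\frac1n\sum_{i=1}^n(\xi_i-E\xi_i).
$$

Thus $\Xi_n$ is a centered kernel density estimator for the pair $(T_1,S_2(T_2))$. It involves no ranks.

**Theorem 1** *Under (a)–(e),*

$$
\widehat\lambda_=-\lambda_=(t_1)=\tfrac12b^2\mu_2\lambda_=''(t_1)+\frac{\Xi_n}{A(t_1)}+o_P(1/r),\tag{4}
$$

*and $r\,\Xi_n\xrightarrow{d}N(0;\kappa f_{t_2}(t_1))$.*

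## 4 Discussion on Theorem 1

### 4.1 Comparison with the earlier proof

For the numerator, AJSV derive an almost sure uniform rate for $\widehat A$ from Janssen et al. (2016) and its supplement. They then invoke the central limit theorem for the conditional density estimator of Janssen et al. (2017). For the denominator they use further results of Janssen et al. (2012, 2014). The symmetrized estimator has a separate proof in their Supplementary Material.

Our proof needs only pointwise first and second moments of the bounds on $\widehat A$. It uses no uniform rate for $\widehat A$, and no linearization or oscillation bound for the empirical copula process. Its inputs are the $n^{-1/2}$ rate of the empirical distribution function, the de Moivre–Laplace theorem and Lindeberg's theorem.

### 4.2 Required conditions

The hypotheses of Theorem 3 of AJSV imply (a)–(e). Conditions (a)–(c) and three of the four relations in (d) are theirs. Their version of the second relation is stronger, with $m^{5/6}(\ln n\,\ln\ln n)^{1/2}$ in place of $m^{3/4}$.

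They also assume (e), leaving implicit the inequality $\lambda_>(t_1)>0$, without which (1) is undefined. Since

$$
\lambda_>(t_1)=f_1(t_1)\,C^{(1)}(u_0,v_0)/C(u_0,v_0),\tag{5}
$$

this inequality gives $f_1(t_1)>0$. Hence $S_1(\mathcal N)$ is a neighborhood of $u_0$.

AJSV define $C_n$ through inverses of the $S_{jn}$. Formula (2) corresponds to the choice $S_{jn}^{-1}(u)=\inf\{t:S_{jn}(t)\le u\}$. Another choice changes $C_n$ by $O(1/n)$. It leaves $\widehat A$ and $\widehat D$ monotone and changes them by $O(m/n)$, which is negligible by (7) and Lemma 3 below.

## 5 Asymptotic normality of the cross ratio function estimator

At the rate $r$, the denominator contributes only its bias.

**Theorem 2** *Under (a)–(e),*

$$
\widehat\lambda_>-\lambda_>(t_1)=\tfrac12b^2\mu_2\lambda_>''(t_1)+o_P(1/r).
$$

The main theorem follows from the two expansions.

**Theorem 3** *Under (a)–(e),*

$$
(nm^{-1/2}b)^{1/2}\big[\widehat\theta_m(t_1,t_2)-\theta(t_1,t_2)\big]\xrightarrow{d}N(\gamma;\sigma^2),
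$$

*where*

$$
\gamma=\tfrac12C_1^{1/2}\mu_2\,\frac{\lambda_=''(t_1)-\theta(t_1,t_2)\lambda_>''(t_1)}{\lambda_>(t_1)},\qquad
\sigma^2=\kappa\,\frac{\theta^2(t_1,t_2)}{f_{t_2}(t_1)},\tag{6}
$$

*and $\sigma^2$ is read as $0$ if $f_{t_2}(t_1)=0$.*

Let a star denote the quantity obtained by interchanging the two coordinates. The cross ratio is unchanged by this operation, and AJSV propose the symmetrized estimator $\widehat\vartheta_m=\frac12(\widehat\theta_m+\widehat\theta_m^*)$.

**Theorem 4** *Assume (a)–(e). Suppose also that $f_2$ has two continuous derivatives near $t_2$ and that $\lambda(t_2\mid T_1>t_1)>0$. Then*

$$
(nm^{-1/2}b)^{1/2}\big[\widehat\vartheta_m(t_1,t_2)-\theta(t_1,t_2)\big]\xrightarrow{d}
N\Big(\frac{\gamma+\gamma^*}{2};\frac{\sigma^2+\sigma^{*2}}{4}\Big).
$$

**Remark 1** Theorems 2–4 of AJSV lack the terms containing $\lambda_>''$ and its starred version. Their proof of Theorem 2 ends by discarding a term $O(b^2)$ after multiplication by $r$, although $rb^2\to C_1^{1/2}$. When $C_1=0$, their limits and ours coincide.

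When $C_1>0$, their statements can fail. Take independent $T_1,T_2$ with $S_1(t)=e^{-t^3}$ and $S_2(t)=e^{-t}$. Let $t_1=t_2=1$, $m=\lceil n^{1/2}\rceil$ and $b=n^{-3/20}$. Then

$$
n^{1/2}m^{-5/4}b^{-1/2}\sim n^{-1/20},\qquad n^{-1/2}m^{5/6}b^{-1/2}\sim n^{-1/120},\qquad m^{1/2}b\sim n^{1/10},
$$

and $C_1=1$, so all their hypotheses hold. Here $\lambda_=(s)=\lambda_>(s)=3s^2$. The two biases cancel in the quotient and $\gamma=0$, whereas their Theorem 3 gives the mean $\mu_2>0$.

## 6 Discussion

The proof separates the two effects of Bernstein smoothing. In the first coordinate it acts on the scale $m^{-1/2}=o(b)$ and vanishes from the limit. In the second it acts as a normal kernel, whose squared integral produces the denominator of $\kappa$.

The results concern a fixed interior point and complete data. Under censoring the weights would in general depend on more than the second coordinates, so the conditioning step would have to be modified.

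## Appendix: Proofs of Theorems 1–4

Conditions (a)–(e) are assumed throughout. We use three classical facts.

**(F1)** The empirical distribution function of $n$ i.i.d. bivariate observations is within $O_P(n^{-1/2})$ of the true one in supremum norm (Kiefer 1961).

**(F2)** (de Moivre–Laplace) If $p_N\to p\in(0,1)$ and $\phi$ is the $N(0;p(1-p))$ density, then

$$
\max_\ell\big|N^{1/2}P_{N,\ell}(p_N)-\phi\{N^{1/2}(\ell/N-p_N)\}\big|\to0 .
$$

The usual proof by Fourier inversion and dominated convergence allows $p_N$ to vary, since $|1-p+pe^{it}|\le e^{-2p(1-p)t^2/\pi^2}$ for $|t|\le\pi$.

**(F3)** (Lindeberg) Consider sums of independent centered variables, bounded by constants that tend to zero. If the variances of the sums tend to $s^2\ge0$, the sums converge in law to $N(0;s^2)$.

**Rates.** Put $\tau=b/r$, so that $\tau^2=bm^{1/2}/n$. As $\int|dk|=O(1/b)$, an error $o(\tau)$ becomes $o(1/r)$ on integration against $dk$. The four relations in (d) say exactly that

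$$
1/m=o(\tau),\qquad m/n=o(\tau),\qquad n^{-1/2}=o(\tau),\qquad b^3/\tau=rb^2\to C_1^{1/2}.\tag{7}
$$

It follows that $m^{1/2}\tau=b(m/n)/\tau=o(b)$. Hence $\tau=o(b^2)$ and $r\to\infty$.

**Notation.** Let $J=[t_1-Lb,t_1+Lb]$. All $O$ and $o$ bounds are non-random and uniform in $s\in J$ and in $i$, and $n$ is large.

The pairs $(U_i,V_i)=(S_1(T_{1i}),S_2(T_{2i}))$ have distribution function $C$, which we regard as a function on $\mathbb R^2$. Let $\Gamma_n$ be their empirical distribution function. Write $G=C^{(2)}$ on $\mathbb R\times(0,1)$. Given $\mathcal T=\sigma(T_{21},\dots,T_{2n})$, the $U_i$ are independent with distribution functions $G(\cdot,V_i)$. Conditional moments are denoted by $E_{\mathcal T}$ and $\operatorname{Var}_{\mathcal T}$. The symbols $P^\circ$ and $E^\circ$ refer to auxiliary random variables, with the data held fixed.

By (7), we can choose $\delta=o(\tau)$ with $n^{1/2}\delta\to\infty$. By (F1), the events

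$$
\Omega_n=\{\sup|\Gamma_n-C|\le\delta\}\ \subset\ \Omega_n'=\{\sup|S_{2n}-S_2|\le\delta\}
$$

have probability tending to one. Note that $\Omega_n'\in\mathcal T$. On $\Omega_n'$ we have $|\widehat v-v_0|\le\delta$ and $|\widehat V_i-V_i|\le\delta$. On $\Omega_n$ we also have $|S_{1n}-S_1|\le\delta$ and $|\widehat U_i-U_i|\le\delta$.

**The weights.** Let $mX_u$ be an auxiliary binomial$(m,u)$ variable, and put $\Psi(u,x)=P^\circ(x\le X_u)$. This function is nondecreasing in $u$ and nonincreasing in $x$. For $0<x\le1$,

$$
\partial_u\Psi(u,x)=mP_{m-1,\lceil mx\rceil-1}(u)\le m .\tag{8}
$$

By (2), $C_{m,n}(u,v)=n^{-1}\sum_i\Psi(u,\widehat U_i)\Psi(v,\widehat V_i)$. Therefore

$$
\widehat A(s)=\sum_i w_i\,\Psi[S_{1n}(s),\widehat U_i],\qquad
w_i=\frac mnP_{m-1,\ell_i}(\widehat v),\qquad \ell_i=\lceil m\widehat V_i\rceil-1.\tag{9}
$$

The $w_i$ are nonnegative and $\mathcal T$-measurable.

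**Lemma 1** *(i) Near $(u_0,v_0)$, the copula has a density $c$ that is continuous at this point. Each of $C,C^{(1)},C^{(2)}$ is a polynomial plus $o(\rho^3)$ as $\rho=|x-u_0|+|y-v_0|\to0$.*

*(ii) Let $H$ be $C$ or $G$, and let $u=S_1(s)$ with $s\in J$. Let $(X,Y)$ be a random point in the domain of $H$ with $|X|,|Y|\le2$. Suppose that $E^\circ(X-u)^j$ and $E^\circ(Y-v_0)^j$ are $o(\tau)$ for $j=1,2$. Then*

$$
E^\circ H(X,Y)=H(u,v_0)+o(\tau),\qquad E^\circ|H(X,Y)-H(u,v_0)|=o(b).
$$

*Proof* (i) Put $c=\partial_xG$. For some $x'$ between $u_0$ and $x$,

$$
c(x,y)=c(u_0,y)+c_x(u_0,y)(x-u_0)+\tfrac12c_{xx}(x',y)(x-u_0)^2 .
$$

By (a), the first coefficient is twice differentiable in $y$ and the second is once differentiable. By (b), $c_{xx}$ is continuous. So $c$ is a polynomial plus $o(\rho^2)$. Now use

$$
G(x,y)=G(u_0,y)+\int_{u_0}^xc(z,y)\,dz,\qquad C(x,y)=C(x,v_0)+\int_{v_0}^yG(x,z)\,dz .
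$$

These identities show that $c$ is the density. Since $c$ is bounded near $(u_0,v_0)$, they also give $C^{(1)}(x,y)=C^{(1)}(x,v_0)+\int_{v_0}^yc(x,z)\,dz$. In all three identities, the first term on the right is a three times differentiable function of one variable. This proves (i).

(ii) Write $H=Q+R$, with $Q$ the polynomial from (i). Put $d=|x-u|+|y-v_0|$, so that $\rho\le d+O(b)$. If $d\le b$, then $R=o(b^3)$. If $d>b$, then $R=O(\rho^3)=O(d^2)$, because $R$ and $d$ are bounded on the region considered. Expanding $Q$ at $(u,v_0)$ gives

$$
H(x,y)-H(u,v_0)=Q_x(u,v_0)(x-u)+Q_y(u,v_0)(y-v_0)+O(d^2)+o(b^3).
$$

Both claims follow on taking expectations, since $b^3=O(\tau)$, $E^\circ d^2=o(\tau)$ and $E^\circ d=o(\tau^{1/2})=o(b)$. □

**Lemma 2** *On $\Omega_n'$:*

*(i) $W:=\sum_iw_i=1+o(\tau)$, and $\sum_iw_i(V_i-v_0)^j=o(\tau)$ for $j=1,2$;*

*(ii) $nw_i=q(V_i)+o(m^{1/2})$. In particular, $\max_iw_i=O(m^{1/2}/n)=O(\tau^2/b)$.*

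*Proof* Put $y_i=\ell_i/(m-1)$. Then $|y_i-\widehat V_i|\le1/m$, and hence

$$
y_i-\widehat v=V_i-v_0+o(\tau).\tag{10}
$$

For each $\ell\in\{0,\dots,m-1\}$, the number of indices with $\ell_i=\ell$ differs from $n/m$ by at most one. Thus, for $j=0,1,2$,

$$
\sum_iw_i(y_i-\widehat v)^j=\sum_\ell P_{m-1,\ell}(\widehat v)\Big(\frac\ell{m-1}-\widehat v\Big)^j+O(m/n).
$$

The three binomial moments are $1$, $0$ and $O(1/m)$. So (i) follows from (7) and (10).

For (ii), apply (F2) with $N=m-1$ and $p=v_0$. It holds for every sequence $p_N\to v_0$, and hence uniformly over $|\widehat v-v_0|\le\delta$. As $m^{1/2}\tau\to0$ and $\phi$ is Lipschitz, (10) yields

$$
nw_i=N^{1/2}\phi\{N^{1/2}(V_i-v_0)\}+o(m^{1/2}).
$$

The truncation in $q$ costs $o(m^{1/2})$, because $m^{1/2}b\to\infty$. □

For a function $e$ on $J$, put

$$
\|e\|_J^2=b\int e^2\,|dk|+e^2(t_1+Lb).
$$

This defines an $L^2$ norm for a non-random measure whose total mass does not depend on $n$.

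**Lemma 3** *Let $(B,\widehat B,\lambda,\widehat\lambda)$ be $(A,\widehat A,\lambda_=,\widehat\lambda_=)$ or $(D,\widehat D,\lambda_>,\widehat\lambda_>)$, and put $e=\widehat B-B$. If $\|e\|_J=O_P(b^{1/2}/r)$, then*

$$
\widehat\lambda-\lambda(t_1)=\tfrac12b^2\mu_2\lambda''(t_1)+\frac1{B(t_1)}\int e\,dk+o_P(1/r).
$$

*Proof* The step function $\widehat B$ is nonincreasing, and $\widehat B(t_1+Lb)\to B(t_1)>0$ in probability. We may therefore work on the part of $\Omega_n'$ where $B(t_1)/2\le\widehat B\le2$ on $J$.

By (8), each jump $\Delta$ of $\widehat B$ is $O(m/n)$, so $\sum\Delta^2=O(m/n)=o(\tau)$. At a jump in $J$, the measures $d\widehat B(s)/\widehat B(s-)$ and $d\ln\widehat B(s)$ differ by $O(\Delta^2)$. Since $k=O(1/b)$, integration by parts gives

$$
\widehat\lambda=\int\ln\widehat B\,dk+o(1/r).
$$

On $J$ we have $\ln\widehat B=\ln B+e/B(t_1)+O(b|e|+e^2)$. The remainder contributes

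$$
O(\|e\|_J+\|e\|_J^2/b)=O_P(b^{1/2}/r+r^{-2})=o_P(1/r).
$$

Finally, $\lambda$ is twice differentiable near $t_1$ by (a) and (b). Hence

$$
\int\ln B\,dk=\int k(s)\lambda(s)\,ds=\lambda(t_1)+\tfrac12b^2\mu_2\lambda''(t_1)+o(b^2),
$$

and $b^2=O(1/r)$ by (7). □

**Proof of Theorem 1**

*Step 1: bracketing the first coordinate.* We compare $\widehat A$ with

$$
\widetilde A(s)=\sum_iw_iI(T_{1i}>s).
$$

Fix $s\in J$ and let $u=S_1(s)$. For an auxiliary variable $X$, put $M(X)=\sum_iw_iP^\circ(U_i\le X)$. The constant $X=u$ gives $M(u)=\widetilde A(s)$ almost surely. Let $X^\pm=X_{u\pm\delta}\pm\delta$. By (9) and the monotonicity of $\Psi$,

$$
M(X^-)\le\widehat A(s)\le M(X^+)\qquad\text{on }\Omega_n .\tag{11}
$$

Given $\mathcal T$, both bounds are sums of independent terms. We compute their conditional moments on $\Omega_n'$. Let $Y$ be independent of $X^\pm$ and take the value $V_i$ with probability $w_i/W$. We have $E^\circ(X^\pm-u)=\pm2\delta$ and $E^\circ(X^\pm-u)^2\le4\delta^2+1/m$. Together with Lemma 2(i), this shows that Lemma 1(ii) applies to $(X,Y)$ for each $X\in\{X^-,u,X^+\}$. For these $X$,

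$$
E_{\mathcal T}M(X)=W\,E^\circ G(X,Y)=A(s)+o(\tau).\tag{12}
$$

Next, $\{P^\circ(U_i\le X)-I(U_i\le u)\}^2$ is at most $E^\circ|I(U_i\le X)-I(U_i\le u)|$, whose conditional mean is $E^\circ|G(X,V_i)-G(u,V_i)|$. By Lemmas 1(ii) and 2(ii),

$$
\operatorname{Var}_{\mathcal T}\{M(X)-M(u)\}\le\big(\max_iw_i\big)\,W\,E^\circ|G(X,Y)-G(u,Y)|=O(\tau^2/b)\,o(b)=o(\tau^2).
$$

Thus $E_{\mathcal T}\{M(X^\pm)-\widetilde A(s)\}^2=o(\tau^2)$ uniformly in $s$. Integrate over $s$, apply Markov's inequality, and use (11). This gives

$$
\|\widehat A-\widetilde A\|_J=o_P(\tau).\tag{13}
$$

By (12), we also have $E_{\mathcal T}\{\widetilde A(s)-A(s)\}^2\le\sum_iw_i^2+o(\tau^2)=O(b/r^2)$. Hence $\|\widehat A-A\|_J=O_P(b^{1/2}/r)$, and Lemma 3 applies.

Write $k_i=k(T_{1i})$ and $\bar k_i=E_{\mathcal T}k_i$. Since $\int\widetilde A\,dk=\sum_iw_ik_i$, relations (12) and (13) yield

$$
\int(\widehat A-A)\,dk=\sum_iw_i(k_i-\bar k_i)+o_P(1/r).\tag{14}
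$$

Relation (12) also gives $\sum_iw_i\bar k_i=\int kf_{t_2}\,ds+o(1/r)=O(1)$ on $\Omega_n'$.

*Step 2: replacing the weights.* Put $q_i=q(V_i)$, so that $\xi_i=k_iq_i$. On $J\times[v_0-b,v_0+b]$, the pair $(T_{1i},V_i)$ has density $f_1(s)c[S_1(s),y]=f_{t_2}(t_1)+o(1)$. Therefore $\bar k_i=O(1)$ whenever $q_i\ne0$, and

$$
E\xi_1=O(1),\qquad
E\xi_1^2=\{f_{t_2}(t_1)+o(1)\}\int k^2\int q^2=\frac{m^{1/2}}b\{\kappa f_{t_2}(t_1)+o(1)\}.\tag{15}
$$

The sum in (14) equals

$$
\Xi_n+\sum_i\Big(w_i-\frac{q_i}n\Big)(k_i-\bar k_i)-\frac1n\sum_i(q_i\bar k_i-E\xi_1).
$$

The second term has conditional mean zero. By Lemma 2(ii) and $k_i^2\le O(1/b)\,k_i$, its conditional variance on $\Omega_n'$ is at most

$$
o\Big(\frac{m^{1/2}}{nb}\Big)\sum_i\Big(w_i+\frac{q_i}n\Big)\bar k_i=o_P(r^{-2}).
$$

The third term is a centered i.i.d. average with variance $O(n^{-1}\int q^2)=O(b/r^2)$. Both terms are therefore $o_P(1/r)$, and (4) follows from Lemma 3.

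*Step 3: the limit.* The summands of $r\,\Xi_n$ are bounded by $O\{rm^{1/2}/(nb)\}=O(1/r)$. By (15), $\operatorname{Var}(r\,\Xi_n)=bm^{-1/2}\operatorname{Var}\xi_1\to\kappa f_{t_2}(t_1)$. Now apply (F3). □

**Proof of Theorem 2** On $\Omega_n$,

$$
\Gamma_n(x-\delta,y-\delta)\le C_n(x,y)\le\Gamma_n(x+\delta,y+\delta).
$$

As $C$ is 1-Lipschitz in each argument, $|C_n-C|\le3\delta$. By (2), $\widehat D(s)=E^\circ C_n(X,Y)$, where $mX$ and $mY$ are independent binomial variables with $m$ trials and success probabilities $S_{1n}(s)$ and $\widehat v$. The means of $X$ and $Y$ are within $\delta$ of $S_1(s)$ and $v_0$, and their variances are at most $1/m$. Lemma 1(ii) therefore gives $\widehat D-D=o(\tau)$ on $J$. So Lemma 3 applies, and its integral term is $o_P(1/r)$. □

**Proof of Theorem 3** Write $\theta=\theta(t_1,t_2)$. By (3),

$$
\widehat\theta_m-\theta=\frac{\{\widehat\lambda_=-\lambda_=(t_1)\}-\theta\{\widehat\lambda_>-\lambda_>(t_1)\}}{\widehat\lambda_>}.
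$$

Theorems 1 and 2, together with $rb^2\to C_1^{1/2}$, give

$$
r(\widehat\theta_m-\theta)=\gamma+\frac{r\,\Xi_n}{A(t_1)\lambda_>(t_1)}+o_P(1).\tag{16}
$$

The limit is normal with variance $\kappa f_{t_2}(t_1)/\{A(t_1)\lambda_>(t_1)\}^2$. This equals $\sigma^2$ in (6), because $\theta=f_{t_2}(t_1)/\{A(t_1)\lambda_>(t_1)\}$. □

**Proof of Theorem 4** The condition on $C$ in (b) was used only through Lemma 1(i), which is symmetric in the two coordinates. Also, $A^*(t_2)=C^{(1)}(u_0,v_0)>0$ by (5). Hence (16) holds with stars as well. The centering is the same, since both cross ratios equal $cC/(C^{(1)}C^{(2)})$ at $(u_0,v_0)$.

We have $kk^*=O(b^{-2})$. Moreover, $E\{q(V_1)q^*(U_1)\}=O(1)$, because $c$ is bounded near $(u_0,v_0)$. Therefore

$$
\operatorname{Cov}(r\,\Xi_n,r\,\Xi_n^*)=bm^{-1/2}\operatorname{Cov}(\xi_1,\xi_1^*)=O\{(m^{1/2}b)^{-1}\}\to0 .
$$

Apply (F3) to the average of (16) and its starred version. □
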